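# Diagonal Adaptive Subgradient Methods Are Universal Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagonal AdaGrad is usually understood as an automatic way of weighting features, and as an inexpensive substitute for full-matrix AdaGrad. We ask what it can learn when the features are designed for it. Consider the online learning rules on a finite domain that treat the two labels symmetrically. For almost every such rule there is a fixed feature map on which diagonal AdaGrad, training a linear model with the logistic loss, reproduces the rule exactly on all sequences of distinct instances. Consequently its best mistake bound on any concept class is the Littlestone dimension of the class together with its negations. Polynomially many features suffice for the Halving bound. With the hinge loss and polynomially many features valued in $\{-1,0,1\}$, it learns almost every class of $N$ concepts on $N$ points with $O(\log N)$ mistakes. On the same classes full-matrix AdaGrad and kernel methods make $\Omega(N)$ mistakes under every feature map. We also show that such a gain requires polynomially small normalized margins.

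**Keywords:** adaptivity, online learning, feature maps, mistake bounds, kernel methods

## 1. Introduction

Duchi, Hazan, and Singer (2011) motivate AdaGrad by hand-made feature weightings such as TF-IDF, and they measure it against the best weighting in hindsight. They adopt the diagonal algorithm because the full-matrix algorithm is too expensive. They then run it on carefully built representations: bigrams, image patches, Gaussian kernel values, and products of binned attributes. This suggests that adaptation and feature design are two ways of doing the same job.

Are they? Suppose that we know the class of possible targets and may give each algorithm whichever features suit it best. Any useful weighting can now be built into the features, so one might expect the advantage of adaptation to disappear.

We show that it becomes exponential. Gradient descent and full-matrix AdaGrad remain subject to the known limitations of kernel methods. The diagonal algorithm can be programmed, through its features alone, to behave like essentially any learner.

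### 1.1 The Learning Model

Let $\mathcal Z$ be a set of $N\ge2$ instances and let $\Phi:\mathcal Z\to\mathbb R^d$ be a feature map, fixed before learning begins. We identify the $i$th feature with the vector $\omega^i=(\Phi_i(z))_{z\in\mathcal Z}$. On round $t$ the learner receives $z_t$, outputs the *score* $p_t=\langle x_t,\Phi(z_t)\rangle$, and observes $y_t\in\{-1,+1\}$. It makes a mistake if $y_tp_t\le0$. The subgradient of the loss is $g_t=-a_ty_t\Phi(z_t)$, with *coefficient*

$$a_t=\frac1{1+e^{y_tp_t}}\quad\text{(logistic loss)}\qquad\text{or}\qquad a_t=\mathbf 1[y_tp_t<1]\quad\text{(hinge loss)}.$$

Let $G_t=\sum_{\tau\le t}g_\tau g_\tau^\top$ and $H_t=\delta I+\operatorname{diag}(G_t)^{1/2}$. We use no constraint and no regularizer. Starting from $x_1=0$, the primal-dual and mirror descent versions of AdaGrad are then

$$x_{t+1}=-\eta H_t^{-1}\sum_{\tau\le t}g_\tau, \tag{1}$$

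$$x_{t+1}=x_t-\eta H_t^{-1}g_t, \tag{2}$$

where $0/0=0$. The full-matrix algorithm uses $H_t=\delta I+G_t^{1/2}$ and the pseudo-inverse. Unless stated otherwise, AdaGrad means the diagonal algorithm, and our results hold for either update and any given $\eta>0$ and $\delta\ge0$. The features may depend on these choices. Both updates satisfy $\|x_{t+1}\|_\infty\le\eta t$.

A *class* is a nonempty set $\mathcal C\subseteq\{-1,+1\}^{\mathcal Z}$. A sequence is *realizable* if $y_t=c(z_t)$ for some $c\in\mathcal C$ and all $t$. Negating all labels negates all iterates, so AdaGrad makes the same mistakes on $c$ as on $-c$. We therefore write $\mathcal D=\mathcal C\cup-\mathcal C$ throughout. A *random class* consists of the rows of an $N\times N$ matrix of independent uniform signs.

### 1.2 Outline of Results

Our main result, Theorem 5, says that on sequences of distinct instances the symmetry just noted is essentially the only restriction on AdaGrad with the logistic loss. Almost every rule with that symmetry is AdaGrad on some feature map. Corollary 9 deduces that for every class and every horizon $T$,

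$$\min_\Phi\ \max_{\text{realizable sequences of length }T}\ \#\{\text{mistakes}\}\;=\;\min\{T,\operatorname{Ldim}(\mathcal D)\},$$

where $\operatorname{Ldim}$ is the Littlestone dimension. No deterministic learner does better on $\mathcal D$.

Theorem 5 does not bound the number of features, so we give two quantitative constructions. Theorem 10 obtains $\log_2|\mathcal D|$ mistakes for every class with $(N|\mathcal C|)^{O(1)}$ features, provided $\delta>0$. Theorem 12 treats the hinge loss with features in $\{-1,0,1\}$, which is the setting of the sparse-data example of Duchi et al. It has the following consequence.

**Corollary 1** *Fix $\eta$, $\delta$ and the update, and let $N\ge200$. With probability at least $1-N^{-4}$, a random class has both of the following properties.*

*(a) There is a map $\Phi:\mathcal Z\to\{-1,0,1\}^d$ with $d=N^{O(1)}$ on which diagonal AdaGrad with the hinge loss makes at most $4\log_2N+3$ mistakes on every realizable sequence, of any length.*

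*(b) For every feature map, in any dimension, and every choice of parameters, full-matrix AdaGrad makes at least $N/800$ mistakes on some realizable sequence. So does gradient descent with any step sizes and any fixed preconditioner.*

Our constructions rely on cancellation among many features, and we do not propose them for practical use. Theorem 14 shows that such cancellation is unavoidable.

### 1.3 Motivating Example

The mechanism is visible with two features and three instances. Let

$$\Phi(s)=\Phi(z)=(1,1),\qquad\Phi(r)=(\lambda,-\lambda),$$

and take $\eta=1$, $\delta=0$ and the hinge loss. After one update on the positive example $s$, the score of $z$ is $2$. Now suppose that an update on $r$, with either label, came first. For a fixed step size or for the full-matrix algorithm, this has no effect on the score of $z$, because $\Phi(r)$ is orthogonal to the other two vectors. For the diagonal algorithm the step along $\Phi(r)$ also cancels, but both learning rates drop. The score of $z$ becomes $2/\sqrt{1+\lambda^2}$.

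For large $\lambda$ the two features thus compute the conjunction "an update occurred on $s$ and none occurred on $r$." Within a larger model, whether an update occurs depends on the label. The learning rates therefore store information about labels, and other instances can read it nonlinearly.

### 1.4 Related Work

AdaGrad is due to Duchi et al. (2011) and McMahan and Streeter (2010). Streeter and McMahan (2010) and Cheng et al. (2019) prove polynomial gaps in regret between per-coordinate and global learning rates. Wilson et al. (2017) build features on which AdaGrad generalizes badly, and Agarwal et al. (2020) give an example in the other direction. These works compare algorithms on the same features. Our separation holds when the competitor chooses its own.

The closest question is that of Warmuth and Vishwanathan (2005). They prove lower bounds, valid for every embedding, for algorithms that stay in the span of the data. Ben-David et al. (2002) and Kamath et al. (2020) establish related limits on embeddings. Proposition 4 combines their arguments, and we claim no novelty for it. The known ways around these bounds use multiplicative updates (Littlestone, 1988), $\ell_1$ regularization, or nonlinear parametrizations. We know of no earlier proof that AdaGrad escapes them. Indeed, Warmuth et al. (2024) find that on their sparse problems its trajectories bend away from the target.

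Srebro et al. (2011) show that mirror descent is nearly universal when one may design the proximal function. Abbe and Sandon (2020) and Abbe et al. (2021) show that stochastic gradient descent can simulate general learners when one may design a neural network, and they study the role of precision. We borrow their viewpoint of programming a learner through its model. Here the model is linear and the loss is convex, and their networks are far smaller than our feature maps.

The learners that we emulate are classical (Littlestone, 1988; Helmbold et al., 1990; Haussler et al., 1994). We also use three known techniques: the independence of square roots (Besicovitch, 1940), the extraction of monomials by finite differences (Leshno et al., 1993), and the sparsification of a vote by sampling (Schapire et al., 1998).

## 2. Methods Confined to a Subspace

We first establish the baseline. Call a learner a *subspace method* if $x_{t+1}$ always lies in a subspace of dimension at most $t$ determined by $z_1,\dots,z_t$. Its position in that subspace may depend on the labels arbitrarily.

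Kernel methods that stay in the span of the data are subspace methods, as is gradient descent with a fixed preconditioner. So is full-matrix AdaGrad, because its matrix $H_t$ preserves the span of $g_1,\dots,g_t$. So is the variant of (1) or (2) that builds $H_t$ from the vectors $\Phi(z_\tau)$ instead of the $g_\tau$. That variant is the one that literally weights features by their frequency.

We use two standard counting facts.

**Lemma 2** (Warren, 1968; Goldberg and Jerrum, 1995) *If $M\ge v$, then $M$ real polynomials of degree at most $k$ in $v$ variables take at most $(8ekM/v)^v$ sign patterns in $\{-1,0,1\}^M$.*

**Lemma 3** *Fix a family of at most $e^{N^2/10}$ matrices in $\{-1,0,1\}^{N\times N}$. With probability at least $1-e^{-N^2/40}$, none of them agrees with the matrix of a random class in more than three quarters of the entries.*

Lemma 3 is a union bound, since Hoeffding's inequality gives probability at most $e^{-N^2/8}$ for each matrix.

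**Proposition 4** *Let $N\ge200$. With probability at least $1-e^{-N^2/40}$, a random class forces every subspace method, on every feature map, to make at least $N/800$ mistakes on some realizable sequence.*

**Proof** Let $r=\lfloor N/200\rfloor$. The entries of a matrix of rank at most $r$ are quadratic polynomials in $2Nr$ variables. Such matrices therefore have at most $(8eN/r)^{2Nr}\le(1600e)^{N^2/100}\le e^{N^2/10}$ sign patterns. Apply Lemma 3 to these patterns.

Draw the target row and the instances independently and uniformly. Given $z_1,\dots,z_{t-1}$, the matrix of scores indexed by the target and by $z_t$ has rank at most $t-1$. Hence each of the first $r+1$ rounds is a mistake with probability at least $1/4$. ■

## 3. Universality of Diagonal Proximal Functions

In this section and the next we use the logistic loss. A *history* is a sequence $h=((z_1,y_1),\dots,(z_t,y_t))$ with distinct instances. We write $h_\tau$ for its prefix of length $\tau$, and $-h$ for the history with all labels negated. A *rule* assigns a real score $A(h,z)$ to each history $h$ and each instance $z$ not in $h$. It is *odd* if $A(-h,z)=-A(h,z)$.

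Running AdaGrad on $\Phi$ defines an odd rule $A_\Phi$. An odd rule vanishes on the empty history. It is specified freely by its values on the finite set

$$\mathcal I=\{(h,z):h\text{ nonempty},\ y_1=+1,\ z\notin h\},$$

so we identify the odd rules with $\mathbb R^{\mathcal I}$.

**Theorem 5** *For Lebesgue-almost every odd rule $A$ there is a finite-dimensional feature map $\Phi$ with $A_\Phi=A$. In particular, the rules $A_\Phi$ are dense among odd rules.*

**Proof** Fix $A$. Along each history, let $a_\tau=1/(1+\exp(y_\tau A(h_{\tau-1},z_\tau)))$. These are the coefficients that AdaGrad would use if it followed $A$. For $\omega\in\mathbb R^{\mathcal Z}$ define

$$Q_h(\omega)=\sum_{\tau\le t}a_\tau^2\omega_{z_\tau}^2,\qquad L_h(\omega)=\begin{cases}\sum_{\tau\le t}y_\tau a_\tau\omega_{z_\tau}&\text{for update (1)},\\ y_ta_t\omega_{z_t}&\text{for update (2)},\end{cases}$$

and define $V(\omega)\in\mathbb R^{\mathcal I}$ by

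$$V_{h,z}(\omega)=\frac{\eta\,\omega_zL_h(\omega)}{\delta+\sqrt{Q_h(\omega)}}. \tag{3}$$

Under (1), this is the contribution of the feature $\omega$ to the score of $z$. Under (2), it is the contribution to the most recent change in that score. Suppose that $\sum_iV_{h,z}(\omega^i)$ equals $A(h,z)$ for all $(h,z)\in\mathcal I$ in the first case, or $A(h,z)-A(h_{t-1},z)$ in the second. Then $A_\Phi=A$, by induction on the length of $h$. It therefore suffices to show that the set $\Gamma$ of finite sums of vectors $V(\omega)$ is all of $\mathbb R^{\mathcal I}$.

We first show that $\Gamma$ is a group. Take a Sylvester–Hadamard matrix of order between $N$ and $2N$, and keep $N$ of its columns. Its rows $\sigma$ include the all-ones vector and satisfy $\sum_\sigma\sigma_r\sigma_z=0$ for $r\ne z$. Since $Q_h$ ignores signs and $z\notin h$,

$$\sum_\sigma V(\sigma\circ\omega)=0, \tag{4}$$

where $\circ$ is the entrywise product. Hence $-V(\omega)\in\Gamma$.

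To show that $\Gamma$ has an interior point we use two lemmas, proved in Appendix A.

**Lemma 6** *For almost every $A$, no two of the forms $Q_h$ are proportional, where $h$ ranges over the histories of length at least two with $y_1=+1$.*

**Lemma 7** *For such $A$, the functions $V_{h,z}$, $(h,z)\in\mathcal I$, are linearly independent on $\Omega=(\mathbb R\setminus\{0\})^{\mathcal Z}$.*

The map $V$ is smooth on $\Omega$. Let $\lambda\in\mathbb R^{\mathcal I}$ be orthogonal to all of its partial derivatives at all points of $\Omega$. Then $\langle\lambda,V\rangle$ is constant on each open orthant. The constant is zero, because $|V_{h,z}(\omega)|\le\eta N|\omega_z|$. Lemma 7 gives $\lambda=0$.

We can thus choose points $\omega^j\in\Omega$ and instances $r_j$, for $1\le j\le|\mathcal I|$, such that the derivatives $\partial_{r_j}V(\omega^j)$ form a basis of $\mathbb R^{\mathcal I}$. The map $\theta\mapsto\sum_jV(\omega^j+\theta_je_{r_j})$ takes values in $\Gamma$ and has an invertible Jacobian at zero. By the inverse function theorem, $\Gamma$ contains a ball. The only subgroup of $\mathbb R^{\mathcal I}$ that contains a ball is the whole space. ■

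## 4. Derived Learners

We now apply the theorem to particular rules, and then reduce the number of features. Repeated instances are handled by memorizing them. Let $\Phi^\Lambda$ be $\Phi$ together with the $N$ additional features $\Lambda e_z$, $z\in\mathcal Z$. The next lemma is proved in Appendix B.

**Lemma 8** *Run AdaGrad with $\Phi^\Lambda$ on a fixed finite sequence in which no instance receives both labels, and let $\Lambda\to\infty$. If $z_t$ has occurred before, then $y_tp_t\to\infty$. Otherwise $p_t\to A_\Phi(h,z_t)$, where $h$ lists the first occurrences before round $t$.*

### 4.1 Optimal Mistake and Error Bounds

**Corollary 9** *Fix a class $\mathcal C$ and a horizon $T$. Each of the following is achieved by AdaGrad on a suitable feature map.*

*(a) It makes at most $\min\{T,\operatorname{Ldim}(\mathcal D)\}$ mistakes on every realizable sequence of length $T$. No feature map gives a smaller bound.*

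*(b) For every target in $\mathcal C$ and i.i.d. instances from any distribution, it errs on round $t$ with probability at most $\operatorname{VCdim}(\mathcal D)/(t-1)$, for $2\le t\le T$.*

*(c) Given $M$ real-valued predictors and $\varepsilon>0$, its logistic regret against the best of them is at most $\ln(2M)+\varepsilon$ on every sequence of distinct instances, with arbitrary labels.*

**Proof** By Theorem 5 and Lemma 8, AdaGrad can follow the signs of any rule in $\{-1,+1\}^{\mathcal I}$ on all realizable sequences of length $T$, without erring on repeated instances.

For (a), use the Standard Optimal Algorithm of Littlestone (1988) for $\mathcal D$. Each of its mistakes lowers the Littlestone dimension of the set of consistent concepts. The first round, which has score zero, also lowers it: the two labels leave subclasses of equal dimension, and they cannot both retain the dimension of $\mathcal D$. Conversely, a mistake bound for AdaGrad on $\mathcal C$ is also one on $\mathcal D$, and Littlestone's lower bound for deterministic learners applies.

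For (b), use the one-inclusion predictor of Haussler et al. (1994). For every set $U$ and every target in $\mathcal D$, there are at most $\operatorname{VCdim}(\mathcal D)$ points $z\in U$ on which this predictor errs when trained on $U\setminus\{z\}$. Train it on the history with the first example removed. Condition on $z_1$ and take $U=\{z_2,\dots,z_t\}\setminus\{z_1\}$. The bound follows from the exchangeability of $z_2,\dots,z_t$.

For (c), the log-odds of the uniform Bayes mixture of the predictors and their negatives form an odd rule with regret at most $\ln(2M)$. Approximate this rule within $\varepsilon/N$, and note that the loss is $1$-Lipschitz. ■

### 4.2 Polynomially Many Features

A general rule has exponentially many parameters. The Halving algorithm, which predicts with the majority of the consistent concepts, needs far fewer features.

**Theorem 10** *Let $\delta>0$. For every class and every horizon $T$ there is a feature map of dimension $(N|\mathcal C|)^{O(1)}$, with an absolute constant in the exponent, on which AdaGrad makes at most $\log_2|\mathcal D|$ mistakes on every realizable sequence of length $T$.*

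The idea is to encode each label in the residue of an integer, which the accumulators then add up. We read the accumulators with the following lemma, proved in Appendix B. Here we regard the coefficients $a_\tau$ in (3) as free variables.

**Lemma 11** *Let $\delta>0$ and $s\ne z$. Let $u\in[0,\infty)^{\mathcal Z}$ satisfy $u_s>0$, and let $P$ be a polynomial of degree at most $k$. For every $\xi>0$ there are at most $4N(2k+1)$ features such that*

$$\Big|\sum_iV_{h,z'}(\omega^i)-\mathbf 1[z'=z]\,L_h(e_s)\,P\Big(\sum_\tau u_{z_\tau}a_\tau^2\Big)\Big|\le\xi$$

*for all $(h,z')\in\mathcal I$ and all coefficients $a_\tau\in[1/4,3/4]$.*

**Proof of Theorem 10** We consider only histories with $y_1=+1$. For $c\in\{-1,+1\}^{\mathcal Z}$, let $\chi_c(h)$ indicate that $c$ is consistent with $h$. Put $n=2N+1$, and define an odd rule by

$$B(h,z)=1+n^2\sum_{c\in\mathcal D}c(z)\chi_c(h),\qquad(h,z)\in\mathcal I.$$

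Its sign is the majority vote. Every mistake, including the first round, removes at least half of the consistent concepts. By Lemma 8, it suffices to construct maps $\Phi_\varepsilon$ of the stated dimension with $A_{\Phi_\varepsilon}/\varepsilon\to B$ as $\varepsilon\downarrow0$.

Along a history, let $b_\tau=y_\tau B(h_{\tau-1},z_\tau)$. Then $b_1=0$, and $b_\tau\equiv y_\tau\pmod{n^2}$ for $\tau\ge2$. For $u\in\{0,1,n\}^{\mathcal Z}$ set

$$I=\sum_\tau u_{z_\tau},\qquad J=\sum_\tau u_{z_\tau}b_\tau.$$

The pair $(I,J)$ lies in the integer grid $[0,nN]\times[-J^*,J^*]$, where $J^*=nN(n^2|\mathcal D|+1)$. Call a function of $h$ *readable* if it is a function of $(I,J)$ for a single $u$.

The indicator of $z_1=s$ is readable with $u=e_s$, since it tests whether $(I,J)=(1,0)$. To read $\chi_c$, let $u_r=1$ where $c(r)=+1$ and $u_r=n$ elsewhere. Let $t_\pm$ count the examples with $c(z_\tau)=\pm1$, and let $Y_\pm$ be the sum of their labels over $\tau\ge2$. Then $I=t_++nt_-$ and $J\equiv Y_++nY_-\pmod{n^2}$, and these determine all four numbers. Consistency is equivalent to $Y_-=-t_-$ and $Y_+=t_+-1$. So both $\chi_c(h)$ and $\chi_c(h)/t$ are readable.

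Let $c^s$ be $c$ with its value at $s$ negated, and define

$$K_{s,z}(h)=\mathbf 1[z_1=s]+n^2\sum_{c\in\mathcal D}c(s)c(z)\cdot\begin{cases}\chi_c(h)/t&\text{for (1)},\\ \chi_{c^s}(h)&\text{for (2)}.\end{cases} \tag{5}$$

In the first case $\sum_\tau y_\tau K_{z_\tau,z}(h)=B(h,z)$. In the second case $\chi_{c^{z_t}}(h)$ indicates that $c$ is eliminated on round $t$, so $y_tK_{z_t,z}(h)=B(h,z)-B(h_{t-1},z)$. For $t=1$ this uses $\sum_{c\in\mathcal D}c(z)=0$.

Each of the $|\mathcal D|+1$ terms of (5) is a readable function $F(I,J)$, with $u_s>0$. Extend $F$ by zero to the whole grid, and let $P_\varepsilon$ be the Lagrange polynomial with $P_\varepsilon(I-\varepsilon J)=F(I,J)$. For each grid point we claim that

$$P_\varepsilon(I-\varepsilon J+o(\varepsilon))\to F(I,J). \tag{6}$$

Indeed, in the Lagrange basis polynomial of the node $(I,J)$, every factor tends to one. For any other node, the numerator is $o(\varepsilon^{2J^*})$ and the denominator has exact order $\varepsilon^{2J^*}$.

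For every $s\ne z$ and every term of (5), apply Lemma 11 with $P(\cdot)=2\varepsilon P_\varepsilon(4\,\cdot)$ and $\xi=\varepsilon^2$. Let $\Phi_\varepsilon$ collect all the resulting features. The degree of $P$ is less than the size of the grid, so the dimension is as stated.

Suppose that $A_{\Phi_\varepsilon}/\varepsilon\to B$ on histories shorter than $h$. The coefficients that AdaGrad uses along $h$ then satisfy $2a_\tau\to1$ and $4a_\tau^2=1-\varepsilon b_\tau+o(\varepsilon)$. Hence $4\sum_\tau u_{z_\tau}a_\tau^2=I-\varepsilon J+o(\varepsilon)$. By (6) and the identities following (5), $A_{\Phi_\varepsilon}(h,z)/\varepsilon\to B(h,z)$. Induction completes the proof. ■

## 5. Ternary Features and the Hinge Loss

The preceding constructions use real features and fine variations in $a_t$. We now dispense with both. Under the hinge loss the accumulators record only where updates occurred. We therefore emulate the closure algorithm (see Helmbold et al., 1990), whose updates all have the same label.

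Identify a concept with its set of positive instances. The *height* of $\mathcal C$ is the largest $m$ for which there are $z_1,\dots,z_m\in\mathcal Z$ and $c_1,\dots,c_{m+1}\in\mathcal D$ such that $z_i\in c_j$ for $i<j$, and $z_j\notin c_j$ for $j\le m$. For example, the parities on $n$ bits have height at most $n+1$, since the $z_j$ must be affinely independent over $\mathbb F_2$.

**Theorem 12** *Let $\mathcal C$ have height $m$. There is a map $\Phi:\mathcal Z\to\{-1,0,1\}^d$ with*

$$d\le\big(2^mN|\mathcal C|(1+\delta)(1+1/\eta)\big)^{O(1)}$$

*such that, on every realizable sequence, AdaGrad with the hinge loss has $y_tp_t\ge2$ on all but at most $m$ rounds.*

Write $\rho(k)=1/(\delta+\sqrt{k+1})$ and $\Theta=5(1+\delta^2)(m+2)^48^m$. The following lemma, proved in Appendix C, builds the conjunctions of Section 1.3 without large feature values.

**Lemma 13** *For each unordered pair of distinct instances $s,z$, let $K_{sz}(R)=\sum_{B\subseteq\mathcal Z}w_{sz,B}\mathbf 1[R\subseteq B]$. Suppose that $\sum_{\{s,z\},B}|w_{sz,B}|\le W$. For every integer $d_0>8m^2(m+1)W^2\Theta^2\ln N$ there are $d_0$ ternary features such that*

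$$\Big|\frac{W\Theta}{d_0}\sum_i\omega^i_s\omega^i_z\,\rho(|R\cap\operatorname{supp}\omega^i|)-K_{sz}(R)\Big|\le\frac1{2m}$$

*for all pairs and all $R\subseteq\mathcal Z\setminus\{s,z\}$ with $|R|<m$.*

**Proof of Theorem 12** Let $\nu(S,z)=\#\{c\in\mathcal D:S\subseteq c,\ z\notin c\}$. Suppose that the updates so far occurred on distinct positive examples $s_1,\dots,s_k$, where $1\le k\le m$. Write $S_j=\{s_1,\dots,s_j\}$ and $S=S_k$. With the features of Lemma 13, the score of any $z\notin S$ is $\eta d_0/(W\Theta)$ times a number within $1/2$ of

$$F=\sum_{s\in S}K_{sz}(S\setminus\{s\})\quad\text{for (1)},\qquad F=\sum_{j\le k}K_{s_jz}(S_{j-1})\quad\text{for (2)}.$$

We choose $K$ so that

$$F\ge1\ \text{ if }\nu(S,z)=0,\qquad F\le-1\ \text{ otherwise}. \tag{7}$$

*Update (2).* Take

$$K_{sz}(R)=2\,\#\{c\in\mathcal D:R\subseteq c,\ s\notin c,\ z\notin c\}+(1-|\mathcal D|)\,\mathbf 1[R=\emptyset].$$

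The count in the $j$th summand of $F$ is $\nu(S_{j-1},z)-\nu(S_j,z)$, and $\nu(\emptyset,z)=|\mathcal D|/2$. Thus $F=1-2\nu(S,z)$, which gives (7).

*Update (1).* For $c\in\mathcal D$ let

$$K^c_{sz}(R)=\begin{cases}\mathbf 1[\,|R\setminus c|=1\,]&\text{if }c\text{ contains both }s\text{ and }z,\\ -|R|\,\mathbf 1[R\subseteq c]&\text{if it contains exactly one of them},\\ 0&\text{otherwise}.\end{cases}$$

Consider $\sum_{s\in S}K^c_{sz}(S\setminus\{s\})$. If $z\notin c$, this sum is $-k(k-1)\mathbf 1[S\subseteq c]$. If $z\in c$, all its terms vanish unless $|S\setminus c|=1$, and then it is $(k-1)-(k-1)=0$. Take

$$K_{sz}(R)=1+2\sum_{c\in\mathcal D}K^c_{sz}(R)-2\nu(\{s\},z)\,\mathbf 1[R=\emptyset],$$

which is symmetric in $s,z$ because $\mathcal D=-\mathcal D$. Then $F=1-2\nu(S,z)$ for $k=1$, and $F=k-2k(k-1)\nu(S,z)$ for $k\ge2$. This gives (7). The function has the form required by the lemma, since

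$$|R|\,\mathbf 1[R\subseteq c]=\sum_{r\in c}\big(\mathbf 1[R\subseteq c]-\mathbf 1[R\subseteq c\setminus\{r\}]\big),$$

$$\mathbf 1[\,|R\setminus c|=1\,]=\sum_{r\notin c}\big(\mathbf 1[R\subseteq c\cup\{r\}]-\mathbf 1[R\subseteq c]\big).$$

In both cases we may take $W=3N^3|\mathcal D|$. Choose the least admissible $d_0\ge4W\Theta/\eta$. The score of $z\notin S$ then has the sign of $F$ and magnitude at least $2$.

For each instance $z$, append $md_0+\lceil2(1+\delta)/\eta\rceil$ copies of the feature $e_z$. These do not affect scores outside $S$. For $z\in S$, each copy has weight $\eta/(1+\delta)$. Each of the first $d_0$ weights has magnitude at most $\eta m/(1+\delta)$, so the score of $z$ is at least $2$. The dimension is as stated.

Finally, consider a realizable sequence. By symmetry we may assume that $y_1=+1$, with target $c^*\in\mathcal D$. The first round is an update, and $\nu(\emptyset,z_1)\ge1$. Afterwards, an instance with $z\in S$ or $\nu(S,z)=0$ belongs to $c^*$ and has score at least $2$. Every other instance has score at most $-2$. So either $y_tp_t\ge2$ and the state is unchanged, or an update occurs on a new positive example with $\nu(S,z_t)\ge1$. The updated instances, the concepts witnessing these inequalities, and $c^*$ form a configuration as in the definition of height. Hence there are never more than $m$ updates, and the supposition at the start of the proof persists. ■

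Throughout such a run, $\delta\le H_{t,ii}\le\delta+\sqrt m$. Taking $\delta=100\sqrt m$ shows that the result holds even when all learning rates stay within one percent of each other.

We can now derive Corollary 1. Part (b) is Proposition 4. For part (a), let $m=\lceil4\log_2N+3\rceil$ and consider a configuration of length $m$. Its instances are distinct. The concepts $c_2,\dots,c_{m+1}$ are distinct and agree at $z_1$, so they come from distinct rows. The configuration prescribes at least $m(m+1)/2$ entries of those rows. The probability that one exists is therefore at most

$$N^m(2N)^m2^{-m(m+1)/2}\le2^{-m}\le N^{-4}/8.$$

Outside this event, Theorem 12 gives part (a). The two failure probabilities sum to at most $N^{-4}$.

## 6. The Role of Precision

Say that a round is *$\gamma$-safe* if $y_tp_t>\gamma\eta\|\Phi(z_t)\|_1$. This means that the prediction stays correct when every weight is perturbed by at most $\gamma\eta$. In Corollary 1(a), all but $O(\log N)$ rounds are safe for $\gamma=1/(\eta d)=N^{-O(1)}$. Weights known to $O(\log N)$ bits therefore suffice. The next theorem, proved in Appendix D, shows that this order is necessary.

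**Theorem 14** *There is an absolute constant $c_0>0$ with the following property. Let $0<\gamma\le1$ and $T^3\ln N\le c_0\gamma^2N$. With probability at least $1-e^{-N^2/40}$ over a random class, the following holds for all $\Phi$, $\eta$ and $\delta$, both updates and both losses. If the target row and the instances are independent and uniform, then each round $t\le T$ fails to be $\gamma$-safe with probability at least $1/8$.*

In particular, a polylogarithmic bound on the number of unsafe rounds forces $\gamma\le N^{-1/2+o(1)}$.

## 7. Conclusions

With the best features for each, diagonal AdaGrad is as powerful as any learner that treats the labels symmetrically, while full-matrix AdaGrad obeys the lower bounds for kernel methods. The variant that adapts to feature frequencies obeys them too. The additional power thus comes from adapting to the gradients, whose magnitudes depend on the labels.

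Universality extends to the descendants of AdaGrad. Consider a coordinate-wise update

$$x_{t+1,i}=x_{t,i}-\frac{\sum_{\tau\le t}\mu_{t,\tau}g_{\tau,i}}{\delta+\big(\sum_{\tau\le t}\beta_{t,\tau}g_{\tau,i}^2\big)^{1/2}} \tag{8}$$

with fixed constants $\beta_{t,\tau}>0$ and $\mu_{t,t}\ne0$. This includes RMSProp and Adam (Kingma and Ba, 2015). Insert these constants into $L_h$ and $Q_h$. Then $L_h$ remains a nonzero linear form in the variables of $h$, and $|L_h|/\sqrt{Q_h}$ remains bounded. The proofs of Theorem 5 and Lemmas 6 and 7 change only in their constants, which gives our last result.

**Corollary 15** *Theorem 5 holds for every update of the form (8).*

Several questions remain. We do not know whether the hinge loss permits a mistake bound polynomial in $\log|\mathcal C|$ for every class, since the height can be much larger. Our dimension bounds are polynomials of high degree, and the best degree is open. It would also be valuable to know whether any commonly used feature map shows a similar effect.

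## Appendix A. Proofs of Lemmas 6 and 7

**Proof of Lemma 6** If $Q_h$ and $Q_{h'}$ are proportional, then $h$ and $h'$ contain the same instances and have the same length $t\ge2$. Suppose that $h\ne h'$, and fix every coordinate of $A$ except $\alpha=A(h_{t-1},z_t)$. Exactly one coefficient of $Q_h$ depends on $\alpha$, and it does so strictly monotonically.

If $(h'_{t-1},z'_t)\ne(h_{t-1},z_t)$, then $Q_{h'}$ does not depend on $\alpha$. Another coefficient fixes the ratio of the two forms, so at most one value of $\alpha$ makes them proportional. Otherwise the two histories differ only in their last label. Their other coefficients coincide, and proportionality forces $\alpha=0$. Fubini's theorem and a finite union complete the proof. ■

**Proof of Lemma 7** Suppose that $\sum\lambda_{h,z}V_{h,z}=0$ on $\Omega$. For the history consisting of the single example $(s,+1)$,

$$V_{h,z}=\frac{\eta\,\omega_z\omega_s}{2\delta+|\omega_s|}.$$

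On the positive orthant these terms belong to the field $\mathbb K=\mathbb R(\omega)$ of rational functions. After rationalizing the other denominators, the relation there becomes

$$R_0+\sum_{|h|\ge2}R_h\sqrt{Q_h}=0,\qquad R_0\in\mathbb K,\qquad R_h=\frac{\eta L_h\sum_z\lambda_{h,z}\omega_z}{Q_h-\delta^2}.$$

Each $Q_h$ in this sum is positive semidefinite of rank at least two. It vanishes on no hyperplane, so it is irreducible over $\mathbb R$. The forms are pairwise non-proportional. By unique factorization, neither $Q_h$ nor $Q_hQ_{h'}$, for $h'\ne h$, is a square in $\mathbb K$.

Let $\mathbb L$ be the finite extension of $\mathbb K$ generated by the roots, inside the fraction field of the real-analytic functions on the orthant. A square root of a non-square of $\mathbb K$ has trace zero. Multiplying the relation by $\sqrt{Q_h}$ and taking the trace gives $[\mathbb L:\mathbb K]R_hQ_h=0$. Since $L_h\ne0$, we get $\lambda_{h,z}=0$ whenever $|h|\ge2$.

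What remains is $\sum_{s\ne z}\lambda_{s,z}\omega_z\omega_s/(2\delta+|\omega_s|)=0$ on $\Omega$. Fix a pair $s\ne z$. Replace $\omega$ by $\sigma\circ\omega$, multiply by $\sigma_s\sigma_z$, and average over all sign vectors $\sigma$. This gives

$$\frac{\lambda_{s,z}}{2\delta+|\omega_s|}+\frac{\lambda_{z,s}}{2\delta+|\omega_z|}=0.$$

Varying $|\omega_s|$ shows that $\lambda_{s,z}=0$. ■

## Appendix B. Proofs of Lemmas 8 and 11

**Proof of Lemma 8** Let the sequence have length $T$. The original features contribute at most $M=\eta T\max_z\|\Phi(z)\|_1$ in magnitude to any score. The feature $\Lambda e_z$ has weight zero until $z$ first occurs. That occurrence therefore has coefficient at least $a=1/(1+e^M)$.

From then on, all nonzero gradients in this coordinate have the same sign. Under either update, the weight has the sign of the label of $z$ and magnitude at least $\eta a\Lambda/(\delta+a\Lambda)$. For (1), this uses $\sum a_\tau\ge(\sum a_\tau^2)^{1/2}$. Thus $y_tp_t\to\infty$ and $a_t\to0$ on repeated instances.

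The weights of the original features are functions of the coefficients. They are continuous wherever the coefficients of all first occurrences are positive. Indeed, each feature either has a positive denominator there or has vanished on every instance so far. The second claim follows by induction on $t$. ■

**Proof of Lemma 11** Let $\omega[\Lambda]$ be $\omega$ with its entry at $z$ replaced by $\Lambda$, and let $\kappa\in\mathbb R$. By (4), the difference $V(\omega[\Lambda+\kappa])-V(\omega[\Lambda])$ is the total contribution of at most $2N$ features. If $z\notin h$, its $(h,z')$ entry is exactly

$$\mathbf 1[z'=z]\,\frac{\kappa\eta L_h(\omega)}{\delta+\sqrt{Q_h(\omega)}}.$$

If $z\in h$, then $z'\ne z$. In that case the two terms have the same limit as $\Lambda\to\infty$, uniformly in the coefficients, so the entry tends to zero.

Apply this to $\omega=\theta\sqrt u$ with $\theta>0$. Apply it again with $\omega_s$ and $\kappa$ negated, and add the results. With $4N$ features we can thus approximate uniformly any real multiple of

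$$\mathbf 1[z'=z]\,\frac{L_h(e_s)}{\delta+\theta X},\qquad X=\Big(\sum_\tau u_{z_\tau}a_\tau^2\Big)^{1/2}.$$

Use the $2k+1$ values $\theta=\theta_0,2\theta_0,\dots,(2k+1)\theta_0$. For $j\le2k$, the $j$th divided difference of $1/(\delta+\theta X)$ in $\theta$ tends to $(-X)^j/\delta^{j+1}$ as $\theta_0\to0$, uniformly for bounded $X$. A linear combination of these $2k+1$ functions therefore approximates $P(X^2)$ as closely as we wish. ■

## Appendix C. Proof of Lemma 13

We first show that a signed mixture of learning rates detects whether a count is zero.

**Lemma 16** *There is a polynomial $q$ with $|q|\le\Theta$ on $[0,1]$ such that*

$$\int_0^1q(\theta)\,\mathbb E\,\rho(\operatorname{Bin}(k,\theta))\,d\theta=\mathbf 1[k=0]\qquad\text{for }0\le k\le m.$$

**Proof** Let $b_j=(-1)^j\Delta^j\rho(0)$, where $\Delta$ is the forward difference. Newton's formula gives

$$\mathbb E\,\rho(\operatorname{Bin}(k,\theta))=\sum_{j\le k}\binom kj(-\theta)^jb_j.$$

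It therefore suffices to arrange that $\int_0^1\theta^jq(\theta)\,d\theta=1/b_j$ for $j\le m$. From the identity

$$\rho(k)=\frac2\pi\int_0^\infty\frac{v^2\,dv}{(\delta^2+v^2)(k+1+v^2)}$$

we obtain

$$b_j=\frac2\pi\int_0^\infty\frac{v^2}{\delta^2+v^2}\cdot\frac{j!\,dv}{(1+v^2)\cdots(j+1+v^2)}\ge\frac2{3\pi(1+\delta^2)(j+1)(j+2)},$$

where the inequality keeps only $v\le1$. Hence $0<1/b_j\le5(1+\delta^2)(m+2)^2$.

Let $\ell$ be the linear functional on polynomials of degree at most $m$ with $\ell(\theta^j)=1/b_j$. The shifted Legendre polynomials

$$P_n(\theta)=\sum_j(-1)^{n+j}\binom nj\binom{n+j}j\theta^j$$

are orthogonal on $[0,1]$, with $\int_0^1P_n^2=1/(2n+1)$ and $|P_n|\le1$. The absolute values of their coefficients sum to at most $8^n$. So $q=\sum_{n\le m}(2n+1)\ell(P_n)P_n$ has the required moments, and $|q|\le(m+1)^28^m\max_j(1/b_j)\le\Theta$. ■

**Proof of Lemma 13** Draw a random feature as follows. Select $(\{s,z\},B)$ with probability $|w_{sz,B}|/W$, and output the zero feature with the remaining probability. Draw $\theta$ uniformly from $[0,1]$. Set $\omega_s=1$, and let $\omega_z\in\{-1,+1\}$ have mean $\operatorname{sign}(w_{sz,B})q(\theta)/\Theta$. Independently, give each instance outside $B\cup\{s,z\}$ a uniform sign with probability $\theta$. Set all other entries to zero.

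For a pair other than the selected one, the product of the two entries has mean zero given the support. For the selected pair, $|R\cap\operatorname{supp}\omega|$ has law $\operatorname{Bin}(|R\setminus B|,\theta)$ given $\theta$. By Lemma 16,

$$\mathbb E\big[\omega_s\omega_z\,\rho(|R\cap\operatorname{supp}\omega|)\big]=\frac{K_{sz}(R)}{W\Theta}.$$

The variable inside the expectation lies in $[-1,1]$. With $d_0$ independent features, Hoeffding's inequality shows that each required inequality fails with probability at most $2\exp(-d_0/(8m^2W^2\Theta^2))<2N^{-(m+1)}$. There are at most $N^{m+1}/2$ such inequalities, so some outcome satisfies them all. ■

## Appendix D. Proof of Theorem 14

Call an $N\times N$ matrix a *vote* if its entries have the form

$$\operatorname{sign}\Bigg(\frac{\sum_{r\le T}\alpha_{c,r}v_{z,r}}{\delta+\big(\sum_{r\le T}\alpha_{c,r}^2w_{z,r}^2\big)^{1/2}}-\theta_z\Bigg) \tag{9}$$

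for real parameters $\alpha,v,w,\theta$ and $\delta\ge0$. The fraction is read as zero if its denominator vanishes. There are at most $5NT$ parameters. Put $P=\sum_r\alpha_{c,r}v_{z,r}-\theta_z\delta$ and $S=\sum_r\alpha_{c,r}^2w_{z,r}^2$. The entry (9) is determined by the signs of $P$, $\theta_z$, $\delta^2+S$ and $P^2-\theta_z^2S$, which have degree at most six. By Lemma 2 there are $\exp(O(NT\ln N))$ votes.

Let $k=\lceil6T^2/\gamma^2\rceil$, and consider the entrywise signs of all sums of $k$ votes. For small $c_0$ this family has at most $e^{N^2/10}$ members. Suppose that the class satisfies the conclusion of Lemma 3 for it.

Fix $t\le T$ and $z_1,\dots,z_{t-1}$. Let $\alpha_{c,r}$ be the value of $y_ra_r$ under target $c$ for $r<t$, and zero for $r\ge t$. Under either update,

$$x_{t,i}=\eta\sum_{\tau\le T}u_{i,\tau}(c),\qquad|u_{i,\tau}(c)|\le1,$$

where $u_{i,\tau}$ is the term contributed by $g_\tau$, and is zero for $\tau\ge t$. Each of $\pm u_{i,\tau}$ has the form of the fraction in (9), with $v$ and $w$ independent of $c$.

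For each column $z$ with $\Phi(z)\ne0$, draw $i$ with probability proportional to $|\Phi_i(z)|$. Draw $\tau$ uniformly from $\{1,\dots,T\}$ and $\theta_z$ uniformly from $[-1,1]$. Use $\operatorname{sign}(\Phi_i(z))u_{i,\tau}(c)$ as the fraction in (9). The other columns are never safe, and we set them to zero. This produces a random vote whose $(c,z)$ entry has mean

$$\frac{\langle x_t,\Phi(z)\rangle}{\eta T\|\Phi(z)\|_1}.$$

If $(c,z)$ gives a $\gamma$-safe round, Hoeffding's inequality shows that the sum of $k$ independent votes has sign $c(z)$ with probability at least $1-e^{-3}>15/16$. If more than $7/8$ of the pairs were safe, some member of the family would agree with the class on more than $105/128>3/4$ of the entries. This is a contradiction. Averaging over $z_1,\dots,z_{t-1}$ completes the proof. ■
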